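# A Short Proof of the Finite Sample Bound for Minmax Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Regatti and Gupta bounded the sample complexity of minmax offline reinforcement learning for general state spaces, state-dependent action sets, and loss classes of finite pseudo-dimension. We give a short, self-contained proof of their theorem, with smaller constants and one capacity assumption fewer. The statistical part consists of expanding a product, counting sign patterns, and applying Markov's inequality. It needs no covering numbers, no Rademacher complexities, and no quoted concentration theorem.

**INDEX TERMS** Offline reinforcement learning, pseudo-dimension, statistical learning.

## I. INTRODUCTION

Offline reinforcement learning (ORL) seeks a good policy from a fixed log of transitions. A natural approach is to minimize the Bellman residual, but the empirical squared residual is biased by the variance of the next state. The minmax algorithm, which goes back to Antos, Szepesvári, and Munos [2], estimates this bias with a second function class and subtracts it.

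Chen and Jiang [3] analyzed the algorithm for finite function classes. Regatti and Gupta [1] extended the guarantee to loss classes of finite pseudo-dimension. Their proof has eight lemmas and controls three empirical processes. It also imports the error propagation bounds of [3], Pollard's tail inequality [6], and Haussler's packing theorem [7].

Part of this argument can already be shortened. Xie and Jiang [4] pass from the Bellman residual to the policy loss by a telescoping sum. For finite horizons, Duan, Jin, and Li [5] bound the residual by the two approximation errors plus Rademacher complexities, which must then be estimated. The shortest route to the theorem of [1] that we can assemble from the literature combines telescoping, a comparison of empirical and population objectives, and a uniform deviation theorem. Most of the work then lies in that last theorem.

We keep the first two steps, for which we claim no novelty, and replace the third by a direct computation. We bound the expected supremum of a *product* of centered observations (Lemma 2). Since the product is affine in each observation, rounding the function values to signs and introducing a second sample are both exact operations. After expansion, every term but one has mean zero.

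The ingredients have a history. Second samples and pattern counting come from Vapnik and Chervonenkis [8], and reducing real functions to level sets is classical [9]. The count is the Sauer–Shelah lemma [10], [11]. The product is the wealth process used in betting approaches to mean estimation [12] and to PAC-Bayes bounds [13]. Exchangeable samples are used inside exponential moments in [14], [15], [16]. The closest of these to our setting is the uniform Bernstein inequality of [16, Lemma 21], which uses a cover. We do not know an earlier source for Lemma 2 itself.

### A. NOTATION

We write $\|f\|_{2,\mu}^2=\int f^2\,d\mu$ and $[n]=\{1,\dots,n\}$. For an i.i.d. sample $x_1,\dots,x_n$ with law $\rho$, we put $\rho h=\int h\,d\rho$ and $\rho_nh=\frac1n\sum_i h(x_i)$. Logarithms are natural.

## II. PROBLEM FORMULATION

The setting is that of [1]. An MDP $(\mathcal S,\mathcal A,R,P,\gamma)$ has discount factor $\gamma\in[0,1)$, initial law $\eta_{\rm init}$, and a nonempty set $\Gamma(s)$ of feasible actions at each state. Let $\mathcal B=\{(s,a):a\in\Gamma(s)\}$. Rewards lie in $[0,R_{\max}]$, and $V_{\max}=R_{\max}/(1-\gamma)$. A feasible policy $\pi$ started from $s_1\sim\eta_{\rm init}$ has value $v^\pi=\mathbb E_\pi\sum_{k\ge1}\gamma^{k-1}R(s_k,a_k)$, and $v^*=\sup_\pi v^\pi$.

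*Assumption 1:* $\mathcal B$ is a compact subset of a Euclidean space, $R$ is continuous, $\Gamma$ is upper hemicontinuous, and $P$ is weakly continuous.

We need this assumption only for measurability (Appendix B). For continuous $f:\mathcal B\to\mathbb R$, set

$$V_f(s)=\max_{a\in\Gamma(s)}f(s,a),\qquad (\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}V_f(s'),$$

and let $\pi_f$ be a measurable policy attaining the maximum.

### A. DATA AND ORL PROBLEM

The dataset $D$ consists of $n$ i.i.d. tuples $x_i=(s_i,a_i,r_i,s_i')$, where $(s_i,a_i)\sim\mu$, $r_i=R(s_i,a_i)$, and $s_i'\sim P(s_i,a_i)$. Their common law is $\rho$. Let $\mathcal F$ and $\mathcal G$ be nonempty classes of continuous functions $\mathcal B\to[0,V_{\max}]$. Define

$$\mathcal L_D(g;f)=\frac1n\sum_{i=1}^n\big(g(s_i,a_i)-r_i-\gamma V_f(s_i')\big)^2 .$$

The algorithm returns $\pi_{\widehat f}$, where $\widehat f$ minimizes

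$$J_D(f)=\sup_{g\in\mathcal G}\big[\mathcal L_D(f;f)-\mathcal L_D(g;f)\big]$$

over $\mathcal F$.

### B. KEY DIFFICULTY AND SOLUTION APPROACH

Both players choose their functions after seeing the data, so empirical losses must be controlled uniformly over infinite classes. The usual argument symmetrizes a tail probability, reduces to finitely many functions, and applies Hoeffding's inequality to each. Lemma 2 does the work of these steps with one conditional expectation and one expansion. Table 1 compares the tools required.

**TABLE 1. Statistical tools in analyses of the minmax algorithm.**

| Work | Function classes | Tools |
|---|---|---|
| [3], [4] | Finite | Bernstein's inequality |
| [5] | General (finite horizon) | Rademacher bounds, then estimates of the complexities |
| [1] | Finite pseudo-dimension | Pollard's inequality and Haussler's theorem |
| This paper | Finite pseudo-dimension | Markov's inequality and a pattern count, proved here |

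### C. PRELIMINARIES

The approximation errors are

$$\epsilon_{\mathcal F}=\inf_{f\in\mathcal F}\|f-\mathcal Tf\|_{2,\mu}^2,\qquad \epsilon_{\mathcal F,\mathcal G}=\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|g-\mathcal Tf\|_{2,\mu}^2 .$$

*Definition 1:* With $y_f=r+\gamma V_f(s')$, define the functions of $(s,a,r,s')$

$$Y_{g,f}=(g-y_f)^2-(\mathcal Tf-y_f)^2,\qquad Z_f=Y_{f,f},$$

and the classes $Y_{\mathcal F,\mathcal G}=\{Y_{g,f}:g\in\mathcal G,f\in\mathcal F\}$ and $Z_{\mathcal F}=\{Z_f:f\in\mathcal F\}$.

We only consider $r\in[0,R_{\max}]$. Then $y_f$ and $\mathcal Tf$ lie in $[0,V_{\max}]$, so both classes take values in $[-V_{\max}^2,V_{\max}^2]$. Since $Y_{g,f}=(g-\mathcal Tf)(g+\mathcal Tf-2y_f)$ and $\mathbb E[y_f\mid s,a]=\mathcal Tf(s,a)$,

$$\rho Y_{g,f}=\|g-\mathcal Tf\|_{2,\mu}^2,\qquad \rho Z_f=\|f-\mathcal Tf\|_{2,\mu}^2. \tag{1}$$

*Definition 2:* The *pattern* of a function $h$ on pairs $(x_1,\tau_1),\dots,(x_m,\tau_m)$ is the vector $b(h)\in\{\pm1\}^m$ with $b_i(h)=1$ exactly when $h(x_i)>\tau_i$. The *pseudo-dimension* of a class is the largest $m$ such that the class realizes all $2^m$ patterns on some $m$ pairs.

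## III. ASSUMPTIONS AND MAIN RESULTS

*Assumption 2 (Concentrability):* For every policy $\pi$ and every $k\ge1$, the law of $(s_k,a_k)$ has a density $w_k^\pi\le C$ with respect to $\mu$.

*Assumption 3 (Finite capacity):* The pseudo-dimensions $d_Y$ of $Y_{\mathcal F,\mathcal G}$ and $d_Z$ of $Z_{\mathcal F}$ are finite. We put $d=\max\{d_Y,d_Z\}$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\epsilon>0$ and $0<\delta<1$. If*

$$n\ge\frac{512V_{\max}^4}{\epsilon^2}\left[\log\frac4\delta+2d\log\frac{32V_{\max}^2}{\epsilon}\right], \tag{2}$$

*then with probability at least $1-\delta$,*

$$v^*-v^{\pi_{\widehat f}}\le\frac{\sqrt{2C}}{1-\gamma}\sqrt{\epsilon+\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G}}. \tag{3}$$

*If $\epsilon\ge V_{\max}^2$, then (3) holds for every dataset of any size.*

*Remark 1 (This contains [1, Theorem 1]):* That theorem asserts (3) with the larger factor $2\sqrt C/(1-\gamma)^2$, provided that

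$$n\ge\frac{K_1V_{\max}^4}{\epsilon^2}\left[\log\frac{16e}{\delta}+\log\Big(2(d_X+1)M^{d_X}+(d_Y+1)M^{d_Y}+(d_Z+1)M^{d_Z}\Big)\right].$$

Here $K_1=64\cdot128\cdot36$, $M=384eV_{\max}^2/\epsilon$, and $d_X$ is the pseudo-dimension of a third class, also assumed finite. The last logarithm is at least $d\log M$, and $K_1\ge1024$. So this condition implies (2) when $\epsilon<V_{\max}^2$. The last sentence of Theorem 1 covers larger $\epsilon$.

## IV. PROOF OF THEOREM 1

### A. PROOF OUTLINE

Lemma 1 reduces the policy loss to the Bellman residual. Lemma 2 is the product inequality, and Lemma 3 is its tail form. The theorem then follows from the minimality of $\widehat f$.

### B. RELATION BETWEEN POLICY LOSS AND BELLMAN RESIDUAL

The following is the telescoping argument of [4].

**Lemma 1.** *For every $f\in\mathcal F$,* $\;v^*-v^{\pi_f}\le\frac{\sqrt{2C}}{1-\gamma}\|f-\mathcal Tf\|_{2,\mu}$.

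*Proof:* For any policy $\pi$, the definition of $\mathcal T$ gives

$$v^\pi+\sum_{k\ge1}\gamma^{k-1}\!\int w_k^\pi(f-\mathcal Tf)\,d\mu=\sum_{k\ge1}\gamma^{k-1}\mathbb E_\pi\big[f(s_k,a_k)-\gamma V_f(s_{k+1})\big]\le\mathbb E V_f(s_1).$$

The last step uses $f(s_k,a_k)\le V_f(s_k)$ and telescopes. It is an equality for $\pi=\pi_f$. Subtracting,

$$v^\pi-v^{\pi_f}\le\sum_{k\ge1}\gamma^{k-1}\int(w_k^{\pi_f}-w_k^\pi)(f-\mathcal Tf)\,d\mu .$$

Probability densities $w,w'\le C$ satisfy $\int(w-w')^2d\mu\le\int(w^2+w'^2)\,d\mu\le2C$. The Cauchy–Schwarz inequality completes the proof. ∎

### C. A PRODUCT INEQUALITY

In this subsection, $\mathcal H$ is a countable class of measurable functions with values in $[-1,1]$ and pseudo-dimension at most $d$. Countability is no restriction for our classes (Appendix B).

**Lemma 2.** *For $|\lambda|\le\frac12$ and $0<\theta\le1$,*

$$\mathbb E\sup_{h\in\mathcal H}\prod_{i=1}^n\big(1+\lambda(h(x_i)-\rho h)\big)\le\theta^{-d}e^{2n\theta}. \tag{4}$$

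*Proof:* Independently draw $x_{n+1},\dots,x_{2n}$ from $\rho$ and $\tau_1,\dots,\tau_{2n}$ uniformly from $[-1,1]$. Let $U=\{b(h):h\in\mathcal H\}$ be the set of patterns on the $2n$ pairs $(x_i,\tau_i)$.

Fix $h$. Given $D=(x_1,\dots,x_n)$, the signs $b_i(h)$ are independent, with mean $h(x_i)$ for $i\le n$ and mean $\rho h$ for $i>n$. Hence

$$\prod_{i=1}^n\big(1+\lambda(h(x_i)-\rho h)\big)=\mathbb E\Big[\prod_{i=1}^n\big(1+\lambda(b_i(h)-b_{n+i}(h))\big)\,\Big|\,D\Big].$$

All factors are nonnegative, so the product on the right is at most its sum over all patterns in $U$. That sum does not depend on $h$. The left side of (4) is therefore at most

$$\mathbb E\sum_{b\in U}\prod_{i=1}^n\big(1+\lambda(b_i-b_{n+i})\big)=\sum_{I\subseteq[n]}\lambda^{|I|}\;\mathbb E\sum_{b\in U}\prod_{i\in I}(b_i-b_{n+i}).$$

If $j\in I$, exchanging $(x_j,\tau_j)$ with $(x_{n+j},\tau_{n+j})$ preserves the joint law and negates the last sum over $U$, so its mean is zero. Only $I=\varnothing$ remains, and it contributes $\mathbb E|U|$. By the count in Appendix A, $|U|\le\theta^{-d}(1+\theta)^{2n}\le\theta^{-d}e^{2n\theta}$. ∎

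**Lemma 3.** *For $0<t\le2$,*

$$\mathbb P\Big\{\sup_{h\in\mathcal H}|\rho_nh-\rho h|>t\Big\}\le2(8/t)^{2d}e^{-nt^2/32}.$$

*Proof:* Take $\lambda=\pm t/8$. Each factor in (4) has the form $1+z$ with $|z|\le t/4\le\frac12$, so $\log(1+z)\ge z-z^2\ge z-t^2/16$. If $|\rho_nh-\rho h|>t$, then for one of the two signs the product exceeds $e^{n(t^2/8-t^2/16)}=e^{nt^2/16}$. For each sign, apply Markov's inequality and (4) with $\theta=t^2/64$. ∎

### D. PROOF OF THEOREM 1

Dividing the rewards and both function classes by $V_{\max}$, and $\epsilon$ by $V_{\max}^2$, we may assume $V_{\max}=1$. If $\epsilon\ge1$, Lemma 1 gives (3), because $|f-\mathcal Tf|\le1$.

Otherwise, put $t=\epsilon/4$. By Lemma 3 and (2), with probability at least $1-\delta$ we have $|\rho_nh-\rho h|\le t$ for all $h\in Y_{\mathcal F,\mathcal G}\cup Z_{\mathcal F}$. By definition,

$$J_D(f)=\rho_nZ_f-\inf_{g\in\mathcal G}\rho_nY_{g,f}. \tag{5}$$

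On this event, (1) shows that the infimum lies in $[-t,\ \epsilon_{\mathcal F,\mathcal G}+t]$. Thus, for every $f\in\mathcal F$,

$$\|\widehat f-\mathcal T\widehat f\|_{2,\mu}^2-\epsilon_{\mathcal F,\mathcal G}-2t\le J_D(\widehat f)\le J_D(f)\le\|f-\mathcal Tf\|_{2,\mu}^2+2t .$$

Taking the infimum over $f$ gives $\|\widehat f-\mathcal T\widehat f\|_{2,\mu}^2\le\epsilon+\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G}$, and Lemma 1 yields (3). ∎

## V. DISCUSSION

### A. WHAT IS NO LONGER NEEDED

Besides the two empirical process theorems, the proof dispenses with the three-term decomposition of [1], its third loss class, the best approximations in $\mathcal G$, and all estimates of $\widehat f-Q^*$. The infima defining $\epsilon_{\mathcal F}$ and $\epsilon_{\mathcal F,\mathcal G}$ need not be attained.

The proof also settles a point of bookkeeping. The proof of [1, Lemma 8] bounds two terms by $\epsilon_{\mathcal F,\mathcal G}+3\epsilon/8$ each, which as written gives $2\epsilon_{\mathcal F,\mathcal G}$. The asymmetric bounds on the infimum in (5) charge this error only once, as the theorem requires.

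### B. SHARP CONCENTRATION

Regatti and Gupta [1, Section V-B] leave a fast rate in their setting as future work. Such rates are known for finite classes [3] and, through localization, for general classes in related settings [5], [17]. Because the rounding in Lemma 2 is exact, it preserves variance information, and the same lemma gives a fast rate here. Theorem 1 does not depend on this subsection.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $0<\epsilon\le V_{\max}^2$ and $0<\delta<1$. If*

$$n\ge\frac{576V_{\max}^2}{\epsilon}\left[\log\frac4\delta+d\log\frac{1152V_{\max}^2}{\epsilon}\right],$$

*then with probability at least $1-\delta$,*

$$v^*-v^{\pi_{\widehat f}}\le\frac{2\sqrt C}{1-\gamma}\sqrt{\epsilon+\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G}}.$$

*Proof:* Normalize $V_{\max}=1$. The factorization preceding (1) gives $\rho h^2\le4\rho h$ for $h$ in either loss class. Let $\lambda=\pm1/96$ and $q=h+4\lambda h^2$, so that $q^2\le2h^2$. The map $u\mapsto(u+4\lambda u^2)/2$ is continuous and strictly increasing from $[-1,1]$ into itself, so it preserves pseudo-dimension. Lemma 2 therefore applies to the functions $q/2$ with parameter $2\lambda$.

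For $z=\lambda(q(x_i)-\rho q)$ we have $|z|\le\frac12$ and $z^2\le4\lambda^2(h(x_i)^2+\rho h^2)$. Hence

$$\log(1+z)\ge z-z^2\ge\lambda(h(x_i)-\rho h)-8\lambda^2\rho h^2\ge\lambda(h(x_i)-\rho h)-\tfrac13|\lambda|\,\rho h .$$

If $|\rho_nh-\rho h|>\frac13\rho h+t$, the product thus exceeds $e^{nt/96}$ for one of the signs. Take $t=\epsilon/3$ and $\theta=t/384$. By Markov's inequality, this happens somewhere in the two classes with probability at most $4(384/t)^de^{-nt/192}\le\delta$. Outside this event, (1) and (5) give, for all $f\in\mathcal F$,

$$\tfrac23\|\widehat f-\mathcal T\widehat f\|_{2,\mu}^2-\tfrac43\epsilon_{\mathcal F,\mathcal G}-2t\le J_D(\widehat f)\le J_D(f)\le\tfrac43\|f-\mathcal Tf\|_{2,\mu}^2+2t .$$

So $\|\widehat f-\mathcal T\widehat f\|_{2,\mu}^2\le2(\epsilon+\epsilon_{\mathcal F}+\epsilon_{\mathcal F,\mathcal G})$, and Lemma 1 applies. ∎

## VI. CONCLUSION

The finite sample theorem of [1] follows from a telescoping sum, the minimality of $\widehat f$, and an elementary product inequality. When the approximation errors vanish, the same inequality lowers the sample size sufficient for policy loss $\alpha$ from order $\alpha^{-4}$ to order $\alpha^{-2}$, up to logarithms.

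## APPENDIX A: COUNTING PATTERNS

A set $U\subseteq\{\pm1\}^m$ *shatters* $I\subseteq[m]$ if its projection onto the coordinates in $I$ is all of $\{\pm1\}^I$. By Definition 2, the set $U$ in Lemma 2 shatters no set of more than $d$ coordinates. We prove the form of the Sauer–Shelah lemma [10], [11] that we need by the usual induction.

**Lemma 4.** *If $U\subseteq\{\pm1\}^m$ shatters no set of more than $d\ge0$ coordinates, then $|U|\le\theta^{-d}(1+\theta)^m$ for all $0<\theta\le1$.*

*Proof:* The case $m=0$ is clear. For $m\ge1$, let $U_\pm=\{b:(b,\pm1)\in U\}$. The union $U_+\cup U_-$ satisfies the hypothesis with $d$. If $U_+\cap U_-$ shatters $I$, then $U$ shatters $I\cup\{m\}$. So the intersection is empty when $d=0$, and otherwise it satisfies the hypothesis with $d-1$. By induction on $m$,

$$|U|=|U_+\cup U_-|+|U_+\cap U_-|\le(\theta^{-d}+\theta^{1-d})(1+\theta)^{m-1}=\theta^{-d}(1+\theta)^m.\qquad∎$$

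## APPENDIX B: MEASURABILITY

Since $\mathcal B$ is compact, the maximum defining $V_f$ is attained. Each set $\{V_f\ge c\}$ is the projection of a compact set, so $V_f$ and the loss functions are measurable.

The continuous functions on $\mathcal B$ form a separable space in the supremum norm, and $(g,f)\mapsto Y_{g,f}$ is continuous in that norm. Each loss class therefore has a countable uniformly dense subclass. Passing to it does not increase the pseudo-dimension and changes none of the suprema of products or deviations above.
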